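\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\acc}{\operatorname{acc}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Save Parameters or Save Data? A Tight Trade-Off Between\\ Parameter-Efficient and Full Fine-Tuning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parameter-Efficient Fine-Tuning (PEFT) often trails Full Fine-Tuning (FFT) on tasks that require a new skill. The usual explanation is that a small update cannot represent the solution. We prove that PEFT can be far worse even when a rank-one update represents the solution exactly. The task is to teach a linear attention head with $P=2d^2$ weights a new rank-one circuit from binary labels. FFT with plain stochastic gradient descent learns it from $\tilde O(d^2)$ examples. Every PEFT method whose trainable parameters and optimizer state consist of $k\le P/\operatorname{polylog}(d)$ finite-precision numbers needs a stream of $\tilde\Omega(d^4/k)$ examples, whatever its parametrization, frozen backbone and update rule. LoRA attains this bound at every rank. On this task, then, saving a factor $P/k$ in parameters costs the same factor in data, up to logarithms. The proof rests on a new memory lower bound that holds at constant signal-to-noise ratio and extends to multiple epochs.
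\end{abstract}

\section{Introduction}

Full Fine-Tuning (FFT) adapts a pretrained model by updating all of its $P$ weights. Parameter-Efficient Fine-Tuning (PEFT) trains only $k\ll P$ numbers. These may be added modules~\cite{houlsby,prefix}, selected weights~\cite{bitfit}, or the factors of a low-rank update, as in LoRA~\cite{lora}. The two approaches perform alike on many benchmarks, but FFT tends to win on mathematics, code and instruction following~\cite{biderman,liu}.

Liu et al.~\cite{liu} asked for a theory of this gap. Among their claims is that an additional example is worth only a fraction $k/P$ as much to PEFT as to FFT. Their argument differentiates two upper bounds on the generalization error, so it does not compare the errors themselves. Statistical theory in fact points the other way: when the ideal update has low rank, a low-rank estimator has the better guarantee~\cite{arunan}. Expressivity results~\cite{zeng} cannot explain a gap in that case either. This leaves a basic question. \emph{If PEFT can represent the solution, is there any fundamental reason to train more parameters?}

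We show that there is. The trainable parameters hold the final answer, but together with the optimizer state they are also the only record that training keeps of the data. When two new components are useful only in combination, the evidence for them is spread over many directions, and a small record can follow few of these directions at once. In a single attention head, this effect produces exactly the ratio $k/P$, up to logarithms. Our contributions are as follows:

\begin{itemize}[leftmargin=*]
\item We prove that on a task solved exactly by a rank-one update, every PEFT method with $k$ parameters must process $\tilde\Omega(d^4/k)$ examples to gain a constant advantage over guessing. No assumption is made about its update rule or its computing power.
\item We prove that FFT with plain stochastic gradient descent (SGD) reaches nearly optimal accuracy from $\tilde O(d^2)$ examples.
\item We prove that the trade-off is tight, since rank-$r$ LoRA succeeds with $\tilde O(d^3/r)$ examples. If pretraining has supplied one of the two components, $\tilde O(d)$ examples suffice at rank one.
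\item We give a general lower bound for memory-limited learners, with a short proof, that does not require the signal in each example to be weak.
\end{itemize}

\section{Overview of the Fine-Tuning Problem}
\label{sec:setup}

\paragraph{The Model} is one linear attention head with weights $W=(W_1,W_2)$, where $W_1,W_2\in\R^{d\times d}$. It has $P=2d^2$ parameters. An input $X=(Q,K,V,O)$ consists of four independent $n\times d$ matrices with independent standard Gaussian entries. Their rows are the queries, keys, values and readout vectors of a sequence of length $n\ge d$. The score is
\begin{equation}
f_W(X)=\frac1n\sum_{i,j=1}^n \big(Q_iW_1K_j^\top\big)\big(O_iW_2V_j^\top\big).
\end{equation}
Thus $W_1$ decides where the head attends and $W_2$ decides what it copies.

\paragraph{The Task} is specified by $\theta=(a_1,b_1,a_2,b_2)$, four unit vectors in $\{\pm d^{-1/2}\}^d$. Its ideal weights are $W_1=a_1b_1^\top$ and $W_2=a_2b_2^\top$, with score
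\begin{equation}
\label{eq:target}
f_\theta(X)=\alpha\beta,\qquad \alpha=\frac{\ip{Qa_1}{Oa_2}}{\sqrt n},\qquad \beta=\frac{\ip{Kb_1}{Vb_2}}{\sqrt n}.
\end{equation}
The label $y\in\{\pm1\}$ follows the logistic model, $\Pr(y=1\mid X)=1/(1+e^{-f_\theta(X)})$. Equivalently, $\E[y\mid X]=\tanh(f_\theta(X)/2)$. We write $\D_\theta$ for the law of an example $z=(X,y)$, and $\acc_\theta(h)$ for the accuracy of a classifier $h$ under $\D_\theta$. The optimal accuracy $\acc^*$ is attained by $\sign f_\theta$ and exceeds $1/2$ by a universal constant (Appendix~\ref{app:upper}).

The pretrained head is silent, $W=0$. A rank-one update of each matrix therefore represents the ideal predictor exactly.

\paragraph{Full Parameter Fine-Tuning} means online SGD on all entries of $W$, with the logistic loss $\log(1+e^{-yf_W(X)})$ and a constant learning rate. Since $W=0$ is a stationary point, training starts from a small Gaussian perturbation of it.

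\paragraph{Parameter-Efficient Fine-Tuning} is modeled as broadly as possible. An \emph{$(s,T)$-learner} has a state of $s$ bits. It reads independent examples $z_1,\dots,z_N$ in this order, for $T$ epochs. After each example, it replaces its state by an arbitrary measurable function of the state, the example, the step number and a random seed. At the end it outputs an arbitrary classifier determined by the state and the seed. The initial state, the seed and these functions do not depend on $\theta$.

Frozen weights of any size are free in this model, as is all computation on the current example. Suppose that a method has $k$ trainable parameters and $O(k)$ numbers of optimizer state, each stored with $O(\log d)$ bits. It is then an $(s,T)$-learner with
\begin{equation}
\label{eq:bits}
s=O(k\log d).
\end{equation}
This covers LoRA, adapters, prefixes, bias tuning and sparse updates, on any backbone and with any per-example loss. It also covers momentum, Adam, and minibatch gradients, which can be accumulated one example at a time.

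Throughout, $c$ and $C$ are positive universal constants, $d\ge3$, and a tilde hides powers of $\log d$.

\section{Theory}

We first bound what any PEFT method can extract from $N$ examples (Theorem~\ref{thm:lower}). We then show that FFT does much better (Theorem~\ref{thm:fft}) and that LoRA attains the bound at every rank (Theorem~\ref{thm:lora}). The penalty disappears when the pretrained model already contains half of the circuit (Theorem~\ref{thm:within}). Finally, we state the general principle behind the lower bound (Theorem~\ref{thm:general}).

\begin{theorem}
\label{thm:lower}
\emph{(Data Cost of PEFT)}
Let $\theta$ be uniformly random. Let $h$ be the output of any $(s,T)$-learner with $s\ge\log d$, run on $N$ examples from $\D_\theta$. Then (proof in Appendix~\ref{app:lower})
\begin{equation}
\label{eq:lower}
\E\Big|\acc_\theta(h)-\frac12\Big|\;\le\; C(\log d)^2\,\frac{\sqrt{NTs}+Ts}{d^2}.
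\end{equation}
\end{theorem}

Combine this with \eqref{eq:bits}. A PEFT method with $Tk=o(d^2/\log^3 d)$ can gain a constant advantage over guessing only if the number of examples it processes satisfies
\begin{equation}
\label{eq:law}
NT=\Omega\Big(\frac{d^4}{k\log^5 d}\Big).
\end{equation}

In the next three theorems, $\varepsilon\in(0,1)$ is fixed, $C_\varepsilon$ depends only on $\varepsilon$, and $d$ is large enough in terms of $\varepsilon$. A method \emph{succeeds} if, for every $\theta$, its final weights satisfy $\acc_\theta(\sign f_W)\ge\acc^*-\varepsilon$ with probability at least $1-\varepsilon$. All three results use one epoch and hold with $O(\log d)$ bits per parameter. The learning rates and initialization scales do not depend on $\theta$.

\begin{theorem}
\label{thm:fft}
\emph{(Data Cost of FFT)}
FFT succeeds with $N\le C_\varepsilon\, d^2\log^2 d$ examples (proof in Appendix~\ref{app:upper}).
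\end{theorem}

\begin{theorem}
\label{thm:lora}
\emph{(LoRA Attains the Bound)}
Let $1\le r\le d$, and write $W_i=B_iA_i$ with $B_i\in\R^{d\times r}$ and $A_i\in\R^{r\times d}$. Run SGD on the $B_i$ with the $A_i$ fixed. Then replace each $B_i$ by its top left singular vector, and run SGD on the corresponding row of each $A_i$. This procedure succeeds with (proof in Appendix~\ref{app:upper})
\begin{equation}
N\le C_\varepsilon\,\frac{d^3}{r}\log^2 d .
\end{equation}
\end{theorem}

Rank-$r$ LoRA has $k=4rd$ parameters, so this matches \eqref{eq:law} up to logarithms.

\begin{theorem}
\label{thm:within}
\emph{(Completing a Pretrained Circuit Is Cheap)}
Suppose instead that the pretrained head has $W_1=0$ and $W_2=a_2b_2^\top$. Then rank-one LoRA on $W_1$, with both factors trained by SGD, succeeds with $N\le C_\varepsilon\, d\log^2 d$ examples (proof in Appendix~\ref{app:upper}).
\end{theorem}

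The last theorem is not specific to attention. It says that a learner with little memory behaves as if its data contained no signal.

\begin{theorem}
\label{thm:general}
\emph{(General Memory Bound)}
Let $\theta$ be random in a finite set. Let $\D_\theta$ be probability measures with densities $1+g_\theta$ relative to a probability measure $\D_0$, where $|g_\theta|\le1$. Let $p\ge2$ and $p'=p/(p-1)$. Suppose that every function $\psi$ with $\E_\theta|\psi(\theta)|^{p'}\le1$ satisfies
\begin{equation}
\label{eq:hyp}
\big\|\E_\theta[\psi(\theta)g_\theta(z)]\big\|_{L^m(\D_0)}\le \sigma m\qquad\text{for all } m\ge2 .
\end{equation}
For an $(s,T)$-learner with a fixed seed, let $\TV_\theta$ be the total variation distance between the laws of its final state under $\D_\theta^N$ and under $\D_0^N$. Then (proof in Appendix~\ref{app:general})
\begin{equation}
\E_\theta\TV_\theta\le \Delta+N\Delta^p,\qquad \Delta=C\sigma\Big(\sqrt{N(Ts+p)}+Ts+p\Big).
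\end{equation}
\end{theorem}

The proof follows the likelihood ratio of the current state and clips it at $2$. The clipped ratio is bounded by $1$ plus the conditional expectation of a sum of small increments. Conditioning on the state can only select among $2^{2Ts}$ martingales, so this conditional expectation stays small. It follows that clipping almost never occurs.

\section{Comparison Between FFT and PEFT}

This paper is theoretical and reports no experiments. Table~\ref{tab:summary} collects the results.

\begin{table}[ht]
\centering
\caption{Examples needed to approach the optimal accuracy. All rows except the first use one epoch. The lower bounds are for $k,\,rd\le d^2/\operatorname{polylog}(d)$.}
\label{tab:summary}
\begin{tabular}{llc}
\toprule
Method & Pretrained head & Examples\\
\midrule
Exhaustive search with all data in memory & silent & $O(d)$\\
FFT & silent & $\tilde O(d^2)$\\
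Any PEFT method with $k$ parameters & silent & $\tilde\Omega(d^4/k)$\\
Rank-$r$ LoRA, best training procedure & silent & $\tilde\Theta(d^3/r)$\\
Rank-one LoRA & $W_2$ already correct & $\tilde O(d)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Marginal Benefit of Data}
There are only $2^{4d}$ tasks. Hoeffding's inequality and a union bound show that empirical risk minimization over them needs $O(d/\varepsilon^2)$ examples. The obstacle for PEFT is therefore neither expressivity nor statistical complexity. Rank-one LoRA has room to store the answer, yet it needs $\tilde\Omega(d^3)$ examples to find it. FFT searches a much larger space and needs only $\tilde O(d^2)$. In general, \eqref{eq:law} exceeds the cost of FFT by a factor $\tilde\Omega(P/k)$. This gives a rigorous form, on a concrete task, of the ratio proposed in~\cite{liu}.

\subsection{Marginal Benefit of Parameters}
It is natural to expect that raising the rank stops helping once it reaches the rank of the ideal update~\cite{liu}. Here that rank is one, but the data requirement keeps falling like $1/r$ until $r$ is nearly $d$. The proofs of the upper bounds show why. SGD on a bilinear model with $D$ coordinates per factor and signal strength $\mu$ succeeds after $\tilde O(D/\mu^2)$ examples. FFT has $D=d^2$ and constant $\mu$. A rank-$r$ slice has only $D=rd$ coordinates, but its signal is of order $r/d$. Theorem~\ref{thm:lower} shows that no adaptive choice of slice, and no other update rule, can gain more than logarithmic factors.

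\subsection{Existing and New Skills}
Theorems~\ref{thm:lower} and~\ref{thm:within} concern the same data and the same ideal weights. Completing a circuit that pretraining has begun costs rank-one LoRA $\tilde O(d)$ examples. Building both halves costs it $\tilde\Theta(d^3)$. The rank of the ideal update therefore does not determine whether PEFT is efficient.

\section{Related Work}

\paragraph{Theory of Parameter-Efficient Fine-Tuning}
Zeng and Lee~\cite{zeng} bound the rank that suffices to represent a target network. Jang et al.~\cite{jang} study the LoRA landscape in the kernel regime. Arunan~\cite{arunan} gives statistical rates of order $rd/N$, with no limit on the memory of the estimator. Dayi and Chen~\cite{dayi} and Nwemadji et al.~\cite{nwemadji} analyze particular LoRA dynamics, in the spirit of the theory of online SGD in~\cite{benarous}. We know of no earlier result in which plain FFT provably beats all PEFT methods and optimizers on a rank-one task, with a matching bound at every rank.

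\paragraph{Learning With Limited Memory}
Trade-offs between memory and data were established in~\cite{shamir,steinhardt,raz16,grt,ssv}, and for parity learning with several passes in~\cite{lyu}. Raz's exponential bound for parities~\cite{raz16} applies to PEFT as well, and SGD can learn parities on a network engineered to emulate another algorithm~\cite{abbe}. Our separation needs no such network.

The closest work is that of Dudeja and Hsu~\cite{dudeja}, which builds on~\cite{bgmnw,dagan}. They prove that samples, passes and memory have product at least about $d^4$ for asymmetric tensor PCA of order four, and conclude that overparameterization is necessary. The form of our trade-off is thus theirs. Their tensor PCA samples have independent Gaussian noise in every entry. For higher-order correlation analysis, where the sample tensors are products as they are here, their bound requires the signal per sample to be polynomially small in $d$. The same holds for the correlation detection bounds of Dagan and Shamir~\cite{dagan}.

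These proofs pass through communication protocols, which keep a permanent record of all messages. At constant signal, that gives too much away. In our task, $s$ bits can describe about $s$ entries of each of $Q^\top O$ and $K^\top V$, and the label correlates with all $s^2$ products. Charging for this at every example suggests only $N\gtrsim d^4/s^2$, which gives no separation for $s\ge d$. Theorem~\ref{thm:general} uses the fact that the learner must forget, which is also central to~\cite{bgw}.

\paragraph{Tools}
Clipping the likelihood ratio is related to the truncated paths of~\cite{raz17,grt}. Our treatment of epochs uses the rectangle property from communication complexity. Lemma~\ref{lem:moment} applies the Maurey--Pisier rotation argument~\cite{pisier} twice, as in higher-order concentration inequalities~\cite{adamczak}. The advantage of FFT is that of tensor unfolding over tensor power iteration~\cite{richard}, and our analysis of SGD adapts second-moment arguments for Oja's algorithm~\cite{jain}. Freezing one LoRA factor appears in~\cite{lorafa}.

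\section*{Conclusion}
Being able to represent a solution does not make PEFT a substitute for FFT. When a linear attention head must learn a new rank-one circuit, the product of trainable parameters and examples is $\tilde\Theta(d^4)$ for the best one-epoch method, from rank one up to nearly full rank. Parameters that the final model does not need can still be necessary for learning it from little data.

\appendix

\section{Limitations}
The separation is proved for one family of tasks, with linear attention, Gaussian inputs and logistic labels. The lower bound uses the fact that $\E[y\mid X]$ is odd in $Q$ and in $K$, and we do not claim it for softmax attention or for real-valued labels. The results are asymptotic, and the logarithms are not optimized. Multiple epochs must use the same order of examples, and we prove tightness only for one epoch. Finite precision is essential, since one exact real number can store a whole dataset. Methods that repeatedly merge their updates into the full weight matrices have a state of size $P$, so Theorem~\ref{thm:lower} does not restrict them.

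\section{Proofs}

We use two standard facts.
\begin{itemize}[leftmargin=*]
\item \emph{Hypercontractivity}~\cite[Chapters 9 and 11]{odonnell}. A polynomial $F$ of degree at most $j$ in independent uniform signs, or in independent standard Gaussians, satisfies $\|F\|_m\le(m-1)^{j/2}\|F\|_2$ for $m\ge2$.
\item \emph{Gaussian matrices}~\cite{davidson}. A standard Gaussian $n\times d$ matrix has operator norm above $\sqrt n+\sqrt d+x$ with probability at most $e^{-x^2/2}$.
\end{itemize}

\subsection{General Memory Bound}
\label{app:general}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
The seed is fixed, so the learner is deterministic. We write $\E_0$ for expectation under $\D_0^N$. Note that $g_\theta$ has mean zero under $\D_0$.

\medskip\noindent\emph{Step 1: running the epochs side by side.}
Let $M_t^e$ be the state in epoch $e$ after $t$ examples. Put
\[
J=(M_N^1,\dots,M_N^T),\qquad U_t=(J,M_t^1,\dots,M_t^T).
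\]
Then $U_t$ takes at most $2^{2Ts}$ values and is a function of $(U_{t-1},z_t)$.

For a fixed tuple of states $j=(j_1,\dots,j_T)$, let $j_0$ be the initial state. Define $U_t^j$ like $U_t$, but with first entry $j$ and with epoch $e$ started from $j_{e-1}$. Then $U_t^j$ is a function of $z_1,\dots,z_t$ alone, and $U_t=U_t^J$.

Let $u$ be a tuple with first entry $j$. By induction on the epoch, $U_t=u$ holds if and only if both of the following hold:
\begin{enumerate}[label=(\roman*)]
\item $U_t^j=u$;
\item for every $e$, epoch $e$ continued from its state in $u$ on $z_{t+1},\dots,z_N$ ends in $j_e$.
\end{enumerate}
Condition (i) involves only $z_1,\dots,z_t$, and condition (ii) involves only $z_{t+1},\dots,z_N$. These two groups of examples are therefore independent given $U_t$.

In particular, let $F$ be a bounded function of $(J,z_1,\dots,z_{t-1})$. Then $\E_0[F\mid U_{t-1},z_t]=\E_0[F\mid U_{t-1}]$. Hence, for every bounded function $G$,
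\begin{equation}
\label{eq:markov}
\E_0[F\,G(z_t)\mid U_t]=\E_0\big[\E_0[F\mid U_{t-1}]\,G(z_t)\;\big|\; U_t\big].
\end{equation}

\medskip\noindent\emph{Step 2: the clipped likelihood ratio.}
Fix $\theta$ and let $L_t=\E_0[\prod_{i\le t}(1+g_\theta(z_i))\mid U_t]$. By \eqref{eq:markov},
\[
L_0=1,\qquad L_t=\E_0[L_{t-1}(1+g_\theta(z_t))\mid U_t].
\]
The variable $L_N$ is the likelihood ratio of $U_N$, and $U_N$ determines the final state. Thus $\TV_\theta\le\E_0(1-L_N)_+$.

Define $\ell_0=1$ and, for $t\ge1$,
\[
\ell_t^+=\E_0[\ell_{t-1}(1+g_\theta(z_t))\mid U_t],\qquad \ell_t=\min\{2,\ell_t^+\},\qquad \kappa_t=\ell_t^+-\ell_t\ge0 .
\]
Since $1+g_\theta\ge0$, induction gives $0\le\ell_t\le\min\{2,L_t\}$. We regard $\ell_t$ as a function $\ell_t(U_t,\theta)$, and set it to zero at values of $U_t$ that have probability zero.

Each $U_i$ is a function of $(J,z_1,\dots,z_i)$. Induction with \eqref{eq:markov}, for $G=1$, therefore gives
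\begin{equation}
\label{eq:telescope}
\ell_t=1+Y_t-\E_0\Big[\sum_{i\le t}\kappa_i\;\Big|\;U_t\Big],
\qquad\text{where}\quad
Y_t=\E_0\Big[\sum_{i\le t}\ell_{i-1}\,g_\theta(z_i)\;\Big|\;U_t\Big].
\end{equation}
Adding $\kappa_t$ to both sides shows that $\ell_t^+\le1+Y_t$. Hence $\kappa_t\le(Y_t-1)_+\le|Y_t|^p$. Using $\ell_N\le L_N$ and \eqref{eq:telescope} at $t=N$, we obtain
\begin{equation}
\label{eq:tv}
\TV_\theta\le\E_0(1-\ell_N)_+\le\E_0|Y_N|+\sum_{t=1}^N\E_0|Y_t|^p .
\end{equation}

\medskip\noindent\emph{Step 3: bounding $Y_t$.}
Fix $t$, and write $Y_t=Y_t(U_t,\theta)$. Let $\|\cdot\|_{p}$ denote the $L^p$ norm over $\theta$. For each value $u$ of $U_t$ with positive probability, duality gives a function $\psi_u$ with
\[
\|\psi_u\|_{p'}\le1,\qquad \|Y_t(u,\cdot)\|_p=\E_\theta[\psi_u(\theta)Y_t(u,\theta)].
\]
Let $j$ be the first entry of $u$, and define
\[
\Xi_u=\sum_{i=1}^t\E_\theta\big[\psi_u(\theta)\,\ell_{i-1}(U_{i-1}^j,\theta)\,g_\theta(z_i)\big].
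\]
On the event $U_t=u$ we have $U_{i-1}^j=U_{i-1}$ for all $i$. Therefore
\begin{equation}
\label{eq:dual}
\|Y_t(U_t,\cdot)\|_p=\E_0[\Xi_{U_t}\mid U_t]\le\E_0\big[\max_u|\Xi_u|\;\big|\;U_t\big].
\end{equation}

For fixed $u$, the function $\psi_u\,\ell_{i-1}(U^j_{i-1},\cdot)$ is determined by $z_1,\dots,z_{i-1}$ and has $L^{p'}$ norm at most $2$. Given these examples, the $i$th term of $\Xi_u$ has mean zero, and by \eqref{eq:hyp} its $L^m$ norm is at most $2\sigma m$. For $|\lambda|\le1/(4e\sigma)$, its conditional moment generating function is thus at most
\[
1+\sum_{m\ge2}\frac{(2\sigma m|\lambda|)^m}{m!}\le1+\sum_{m\ge2}(2e\sigma|\lambda|)^m\le\exp(8e^2\sigma^2\lambda^2).
\]
Multiplying over $i$ and applying Chernoff's bound gives, for all $x>0$,
\[
\Pr\big(|\Xi_u|>C\sigma(\sqrt{Nx}+x)\big)\le2e^{-x}.
\]
Take a union bound over the at most $2^{2Ts}$ values of $u$, and integrate the tail. This yields $\E_0\max_u|\Xi_u|^p\le\Delta^p$, once the constant in $\Delta$ is large enough. By \eqref{eq:dual} and Jensen's inequality,
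\[
\E_\theta\E_0|Y_t|^p\le\Delta^p .
\]
In particular $\E_\theta\E_0|Y_N|\le\Delta$. Averaging \eqref{eq:tv} over $\theta$ completes the proof.
\end{proof}

\subsection{Data Cost of PEFT}
\label{app:lower}

Let $\D_0$ be the law of $(X,y)$ when $y$ is a uniform sign independent of $X$. Put $\phi(x)=\tanh(x/2)$. Then $\D_\theta$ has density $1+y\phi(f_\theta(X))$ relative to $\D_0$.

Let $\mathcal G$ be the event that $O$ and $V$ both have operator norm at most $3\sqrt n$. Since $n\ge d$, it fails with probability at most $2e^{-d/2}$. Define
\[
g_\theta(z)=y\,\phi(f_\theta(X))\,\mathbf 1_{\mathcal G}.
\]
The probability measure $\D'_\theta$ with density $1+g_\theta$ is within $2e^{-d/2}$ of $\D_\theta$ in total variation.

\begin{lemma}
\label{lem:moment}
For uniform $\theta$ and every $p\ge2$, these functions $g_\theta$ satisfy \eqref{eq:hyp} with $\sigma=23p^2/d^2$.
\end{lemma}

\begin{proof}
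Fix $\psi$ with $\|\psi\|_{p'}\le1$, and fix $O,V$ for which $\mathcal G$ holds. With $\alpha,\beta$ as in \eqref{eq:target}, it suffices to bound the $L^m$ norm, over $Q$ and $K$, of
\[
F(Q,K)=\E_\theta[\psi(\theta)\,\phi(\alpha\beta)].
\]
We have $\partial_\alpha\partial_\beta\,\phi(\alpha\beta)=\chi(\alpha\beta)$, where
\[
\chi(x)=\phi'(x)+x\phi''(x)=\frac{1-x\tanh(x/2)}{2\cosh^2(x/2)},\qquad |\chi|\le1 .
\]
The mixed derivative of $F$ at $(Q,K)$, in directions $Q'$ and $K'$, is therefore
\begin{equation}
\label{eq:mixed}
F''(Q,K)[Q',K']=\Big\langle \Gamma,\;\frac{Q'^\top O}{\sqrt n}\otimes\frac{K'^\top V}{\sqrt n}\Big\rangle,
\qquad
\Gamma=\E_\theta\big[\psi\,\chi(\alpha\beta)\;a_1\otimes a_2\otimes b_1\otimes b_2\big].
\end{equation}

For a tensor $\Gamma'$ of unit Frobenius norm, $\ip{\Gamma'}{a_1\otimes a_2\otimes b_1\otimes b_2}$ is a polynomial of degree four in independent signs. Its $L^2$ norm is $d^{-2}$, so its $L^p$ norm is at most $p^2/d^2$. H\"older's inequality gives $\ip{\Gamma}{\Gamma'}\le p^2/d^2$. Hence $\|\Gamma\|_F\le p^2/d^2$ at every point $(Q,K)$.

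The maps $Q'\mapsto Q'^\top O/\sqrt n$ and $K'\mapsto K'^\top V/\sqrt n$ have norm at most $3$. The bilinear form \eqref{eq:mixed} therefore has Hilbert--Schmidt norm at most $9p^2/d^2$. If $Q',K'$ are independent standard Gaussian matrices, hypercontractivity gives, for every fixed $(Q,K)$,
\begin{equation}
\label{eq:chaos}
\big\|F''(Q,K)[Q',K']\big\|_m\le 9mp^2/d^2 .
\end{equation}

Now take $Q,K,Q',K'$ independent. For $x\in[0,\pi]$, set $Q(x)=Q\cos x+Q'\sin x$, and define $K(x)$ in the same way. These paths run from $Q$ to $-Q$ and from $K$ to $-K$. Since $F$ is odd in each argument,
\begin{align*}
4F(Q,K)&=F(Q,K)-F(-Q,K)-F(Q,-K)+F(-Q,-K)\\
&=\int_0^\pi\!\!\int_0^\pi F''\big(Q(x),K(x')\big)\big[\dot Q(x),\dot K(x')\big]\,dx\,dx' .
\end{align*}
For fixed $x,x'$, the four matrices $Q(x),\dot Q(x),K(x'),\dot K(x')$ are independent and standard Gaussian. Minkowski's inequality and \eqref{eq:chaos} give $\|F\|_m\le(\pi^2/4)\cdot9mp^2/d^2\le23mp^2/d^2$.
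\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may fix the seed. We may also assume $N\le d^4$, since otherwise \eqref{eq:lower} is trivial. Replacing the training distribution $\D_\theta$ by $\D_\theta'$ changes the law of the data by at most $2Ne^{-d/2}\le C/d^2$ in total variation.

Apply Theorem~\ref{thm:general} to the measures $\D'_\theta$, with $p=\lceil4\log_2d\rceil+1$ and with $\sigma$ from Lemma~\ref{lem:moment}. If $\Delta\le1/2$, then $N\Delta^p\le\Delta$. If $\Delta>1/2$, we use $\TV_\theta\le1$. In both cases $\E_\theta\TV_\theta\le2\Delta$. Since $p\le CTs$, this is at most the right side of \eqref{eq:lower}.

It remains to bound the advantage of a learner trained on $\D_0^N$. Its output $h$ is independent of $\theta$. For a fixed $h$,
\[
\big|2\acc_\theta(h)-1\big|=\big|\E_0[h(X)\phi(f_\theta(X))]\big|\le\big|\E_0[y\,h(X)g_\theta(z)]\big|+2e^{-d/2}.
\]
Let $\psi(\theta)$ be the sign of the last expectation. Lemma~\ref{lem:moment} with $m=2$ gives
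\[
\E_\theta\big|\E_0[y\,h(X)g_\theta(z)]\big|=\E_0\big[y\,h(X)\,\E_\theta[\psi(\theta)g_\theta(z)]\big]\le2\sigma .
\]
This is also at most the right side of \eqref{eq:lower}. Since $|\acc_\theta(h)-1/2|\le1$, adding the total variation errors proves the theorem.
\end{proof}

\subsection{SGD on a Bilinear Model}

All three upper bounds follow from one lemma.

\begin{lemma}
\label{lem:sgd}
Fix $\varepsilon\in(0,1)$, let $d$ be large enough, and let $D\le d^2$. Let $(H,y)\in\R^{D\times D}\times\{\pm1\}$ be random, with
\[
\E(w^\top Hw')^2=\|w\|^2\|w'\|^2\ \text{ for all } w,w',\qquad \E[yH]=\mu\,w_*w_*'^\top ,
\]
where $w_*,w_*'$ are unit vectors. Suppose that $d^{-2}\le\nu\le\mu\le4\nu$. Run online SGD on $\log(1+\exp(-y\,w^\top Hw'))$ from a Gaussian initialization. There are a constant learning rate, an initialization scale and a number of steps
\[
N\le C_\varepsilon\,D\nu^{-2}\log^2 d,
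\]
all depending only on $\varepsilon,d,D,\nu$, with the following property. With probability at least $1-\varepsilon$, the final iterates satisfy
\[
\Big\|\frac{w}{\|w\|}-\omega w_*\Big\|\le\varepsilon,\qquad \Big\|\frac{w'}{\|w'\|}-\omega w_*'\Big\|\le\varepsilon
\]
for a common sign $\omega$. This remains true if all iterates are rounded to $C\log d$ bits per entry.
\end{lemma}

\begin{proof}
Cauchy--Schwarz gives $\mu\le1$. Let $\delta\le1/13$ be a constant to be chosen in terms of $\varepsilon$. Set
\[
\eta=\frac{\delta\nu}{D\log d},\qquad N=\Big\lceil\frac{4\log d}{\eta\nu}\Big\rceil,\qquad\gamma=1+\eta\mu .
\]
Then
\begin{equation}
\label{eq:params}
\eta^2DN\le5\delta,\qquad \eta D/\mu\le\delta,\qquad d^2\le\gamma^N\le d^{20}.
\end{equation}
Write $v=(w,w')\in\R^{2D}$ and use learning rate $2\eta$. The negative derivative of the logistic loss in the score $f$ is $(y-\tanh(f/2))/2$. One step of SGD is therefore
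\begin{equation}
\label{eq:step}
v_t=(I+\eta G_t)v_{t-1}+\zeta_t,\qquad
G_t=y_t\begin{pmatrix}0&H_t\\H_t^\top&0\end{pmatrix},\qquad
\|\zeta_t\|\le\|H_t\|_F^2\,\|v_{t-1}\|^3 .
\end{equation}

\medskip\noindent\emph{Step 1: the linear dynamics.}
Let $u_t=(I+\eta G_t)u_{t-1}$ with $u_0\sim\mathcal N(0,I_{2D})$. Put $e_\pm=(w_*,\pm w_*')/\sqrt2$. The hypotheses give, for every fixed $v$,
\[
\E G_t=\mu(e_+e_+^\top-e_-e_-^\top),\qquad \E\|G_tv\|^2=D\|v\|^2,\qquad \E\ip{e_+}{G_tv}^2\le\|v\|^2 .
\]
Let $\xi=\ip{u_0}{e_+}\sim\mathcal N(0,1)$, and let $u_t^\perp$ be the part of $u_t$ orthogonal to $e_+$. Define
\[
x_t=\E\big(\ip{u_t}{e_+}-\gamma^t\xi\big)^2,\qquad x_t^\perp=\E\|u_t^\perp\|^2,\qquad S_t=\E\|u_t\|^2 .
\]
Since $\E[\ip{u_t}{e_+}\mid u_0]=\gamma^t\xi$, we have $S_t=\gamma^{2t}+x_t+x_t^\perp$. The matrix $I+\eta\,\E G_t$ multiplies $e_+$ by $\gamma$ and has norm at most $1$ on the orthogonal complement. Splitting each step into its conditional mean and its fluctuation gives
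\[
x_{t+1}\le\gamma^2x_t+\eta^2S_t,\qquad x^\perp_{t+1}\le x^\perp_t+\eta^2DS_t,\qquad x_0=0,\qquad x_0^\perp\le2D .
\]
We claim that $S_t\le2(\gamma^{2t}+2D)$ for $t\le N$. Assume this at all earlier times. Using $\sum_{i<t}\gamma^{2i}\le\gamma^{2t}/(2\eta\mu)$ and \eqref{eq:params},
\begin{align*}
x_t&\le\gamma^{2t}\big(2\eta^2N+2\eta D/\mu\big)\le12\delta\,\gamma^{2t},\\
x_t^\perp&\le2D+\gamma^{2t}\,\eta D/\mu+4\eta^2D^2N\le2D(1+10\delta)+\delta\,\gamma^{2t}.
\end{align*}
Since $\delta\le1/13$, the claim follows. At $t=N$, for large $d$, these bounds give
\[
\E\big\|\gamma^{-N}u_N-\xi e_+\big\|^2\le13\delta+4D/d^4\le14\delta .
\]
Thus, with probability at least $1-\delta^{1/8}-14\delta^{1/2}$,
\begin{equation}
\label{eq:aligned}
|\xi|\ge\delta^{1/8}\qquad\text{and}\qquad\big\|\gamma^{-N}u_N-\xi e_+\big\|\le\delta^{1/4}.
\end{equation}

\medskip\noindent\emph{Step 2: the nonlinearity and rounding.}
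Let $Z_{t,i}=(I+\eta G_t)\cdots(I+\eta G_{i+1})$ for $0\le i\le t\le N$. Then $\E\|Z_{t,i}\|_F^2=S_{t-i}$ and $\E\|H_t\|_F^2=D^2$. These quantities and $N$ are bounded by a fixed power of $d$. By Markov's inequality and a union bound, there is $R=d^C\ge\max\{16,N+1\}$ such that, with probability at least $1-1/d$, all of $\|Z_{t,i}\|_F$, $\|H_t\|_F$ and $\|u_t\|$ are at most $R$. We work on this event.

Initialize at $\tau u_0$ with $\tau=R^{-6}$. Allow a rounding error of norm at most $\tau^2/2$ at initialization and at every step, and include these errors in $\zeta_0,\zeta_1,\dots$. Then
\[
v_t-\tau u_t=\sum_{i=0}^tZ_{t,i}\,\zeta_i .
\]
Suppose that $\|v_i\|\le2\tau R$ for $i<t$. By \eqref{eq:step}, $\|\zeta_i\|\le8\tau^3R^5+\tau^2/2\le\tau^2$ for $i\le t$. Hence
\[
\|v_t-\tau u_t\|\le(N+1)R\tau^2\le\tau R^{-4},
\]
and in particular $\|v_t\|\le2\tau R$. By induction this holds for all $t\le N$. All entries stay in $[-1,1]$, so $C\log d$ bits give the required precision.

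Together with \eqref{eq:aligned}, this shows that $v_N/(\tau\gamma^N|\xi|)$ is within $2\delta^{1/8}$ of $\sign(\xi)\,e_+$ for large $d$. Choosing $\delta$ small enough proves the lemma with $\omega=\sign\xi$.
\end{proof}

\subsection{Data Cost of FFT and LoRA}
\label{app:upper}

We begin with three facts about the task. First, the $n^2$ terms in the definition of $f_W$ are uncorrelated, and so are terms of $f_W$ and $f_{W'}$ with different indices. Hence
\begin{equation}
\label{eq:iso}
\E[f_Wf_{W'}]=\ip{W_1}{W_1'}\ip{W_2}{W_2'}.
\end{equation}

Second, put $\rho(W)=\ip{W_1}{a_1b_1^\top}\ip{W_2}{a_2b_2^\top}$. The label depends on $X$ only through $Qa_1,Kb_1,Oa_2,Vb_2$. The score $f_W$ is linear in each of the four independent matrices, so its conditional expectation given these four vectors is $\rho(W)f_\theta$. Therefore
\begin{equation}
\label{eq:signal}
\E[y f_W]=\mu_0\,\rho(W),\qquad\text{where}\quad \mu_0=\E[f_\theta\tanh(f_\theta/2)].
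\end{equation}
The law of $f_\theta$ depends only on $n$. It has $\E f_\theta^2=1$ and $\E f_\theta^4=(3+6/n)^2\le81$. By the Paley--Zygmund inequality, $|f_\theta|\ge1/2$ with probability at least $c$. It follows that $\mu_0\ge c$ and that $\acc^*=\frac12+\frac12\E|\tanh(f_\theta/2)|\ge\frac12+c$.

Third, rescale $W_1$ and $W_2$ to unit Frobenius norm, which does not change $\sign f_W$. Wherever $f_W$ and $f_\theta$ differ in sign, $|\tanh(f_\theta/2)|\le|f_\theta-f_W|/2$. By \eqref{eq:iso},
\begin{equation}
\label{eq:excess}
\acc^*-\acc_\theta(\sign f_W)\le\tfrac12\E|f_\theta-f_W|\le\sqrt{(1-\rho(W))/2}.
\end{equation}
It therefore suffices to make $\rho$ close to $1$ for the normalized weights. Below we apply Lemma~\ref{lem:sgd} with a tolerance $\varepsilon'\le1/6$ that is small enough in terms of $\varepsilon$. In each case its hypotheses follow from \eqref{eq:iso} and \eqref{eq:signal}.

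\begin{proof}[Proof of Theorem~\ref{thm:fft}]
The score is bilinear in $(w,w')=(W_1,W_2)$. Lemma~\ref{lem:sgd} applies with $D=d^2$, $\mu=\nu=\mu_0$, $w_*=a_1b_1^\top$ and $w_*'=a_2b_2^\top$. After $C_\varepsilon d^2\log^2d$ steps, the normalized weights have $\rho\ge(1-\varepsilon')^2$. Now use \eqref{eq:excess}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lora}]
In the first phase, fix $A_1=A_2=[\,I_r\ \ 0\,]$. The score is bilinear in $(B_1,B_2)$, and $\|B_iA_i\|_F=\|B_i\|_F$. The vector $A_ib_i$ has norm $\sqrt{r/d}$. Let $\bar b_i$ be its normalization. Lemma~\ref{lem:sgd} applies with
\[
D=rd,\qquad\mu=\nu=\mu_0r/d,\qquad w_*=a_1\bar b_1^\top,\qquad w_*'=a_2\bar b_2^\top .
\]
After $C_\varepsilon(d^3/r)\log^2d$ steps, with probability at least $1-\varepsilon'$, each $\bar B_i=B_i/\|B_i\|_F$ is within $\varepsilon'$ of $\pm a_i\bar b_i^\top$. Its top left singular vector $\hat a_i$ then satisfies
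\[
1-\varepsilon'\le\|\hat a_i^\top\bar B_i\|\le|\ip{\hat a_i}{a_i}|+\varepsilon' .
\]
Store $\hat a_i$ with $O(\log d)$ bits per entry and normalize it when it is used. The resulting unit vector, still written $\hat a_i$, has $|\ip{\hat a_i}{a_i}|\ge1-3\varepsilon'$.

In the second phase, train $W_1=\hat a_1w^\top$ and $W_2=\hat a_2w'^\top$ on fresh examples, from a fresh initialization of $(w,w')$. Condition on the first phase and put $\lambda=\ip{\hat a_1}{a_1}\ip{\hat a_2}{a_2}$, so that $1/4\le|\lambda|\le1$. Lemma~\ref{lem:sgd} applies with
\[
D=d,\qquad\mu=\mu_0|\lambda|,\qquad\nu=\mu_0/4,\qquad w_*=\sign(\lambda)\,b_1,\qquad w_*'=b_2 .
\]
After $C_\varepsilon d\log^2d$ further steps, the normalized weights have $\rho\ge(1-3\varepsilon')^2(1-\varepsilon')^2$. The total failure probability is at most $2\varepsilon'$. Now use \eqref{eq:excess}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:within}]
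With $W_2=a_2b_2^\top$ fixed and $W_1=ww'^\top$, the score is bilinear in $(w,w')$. Lemma~\ref{lem:sgd} applies with $D=d$, $\mu=\nu=\mu_0$, $w_*=a_1$ and $w_*'=b_1$. After $C_\varepsilon d\log^2d$ steps, the normalized weights have $\rho\ge(1-\varepsilon')^2$. Now use \eqref{eq:excess}.
\end{proof}

\end{document}
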